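# A Short Proof of the Synthesis Theorem for Periodic Markov Jump Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationkeeping under thruster outages and burn errors can be modeled, after linearization and sampling, as a periodic Markov jump linear system with multiplicative noise. Shrivastava and Oguri recently gave a semidefinite program for this model, assuming bounded, conditionally white noise and an initial state in a polytope. When the program is feasible, it yields a mean square stabilizing feedback that meets state and control bounds at every sampling time with probability one and has a certified quadratic cost. Their proof uses moment operators, a spectral stability criterion, and a matrix S-procedure. This paper proves the same theorem without these tools. A change of state variable expresses the closed loop through the blocks of the five matrix inequalities in the program. A one-line lemma, applied once to each inequality, then gives all the guarantees, with an exponential rate of decay. The argument also gives a sufficient condition for infeasibility under total thruster outage, and a probabilistic guarantee that holds when the invariance inequality is removed.

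## I. Introduction

A spacecraft on a libration point orbit needs regular correction burns. Some burns are lost to missed thrust events (MTEs), and the others are executed with errors proportional to their size. Outages can be described by a Markov chain and execution errors by multiplicative noise. Linearizing about the orbit then gives a linear time-varying periodic Markov jump system (LTVPM) [1]. A feedback for such a system should come with guarantees of stability, constraint satisfaction, and cost.

Linear matrix inequalities (LMIs) are a standard source of these guarantees [2]. Kothare et al. [3] combined a cost bound with an invariant ellipsoid for uncertain linear systems, and Costa et al. [4] treated constrained quadratic control of time-invariant jump systems. Shrivastava and Oguri handled the periodic case, first without noise [5, Theorem 6] and then with bounded multiplicative noise [1, Theorem 4]. The latter is the main theorem of [1] and the subject of this paper.

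The proof in [1] is the only one we know. It converts the LMIs into inequalities for operators on tuples of matrices. Stability is obtained by propagating second moments, passing to adjoints, and invoking a spectral criterion from [6]. Invariance is obtained separately, from a Kronecker lifting of the noise and the S-procedure. The noise-free proof in [5] takes the same operator route to stability.

Our proof instead evaluates each LMI at a vector built from the trajectory. Its ingredients are classical. Treating the dynamics as a linear constraint on an extended vector is the viewpoint of de Oliveira and Skelton [7]. Evaluating an LMI along trajectories to obtain a decay rate is done, for example, by Lessard et al. [8]. Deducing stability from a one-step drift inequality is the stochastic Lyapunov method [9]. Our one lemma is the easy half of the Schur complement criterion [2], written without inverses. The Lyapunov function and the LMIs are those of [1].

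This paper makes two contributions. First, it gives a short, self-contained proof of [1, Theorem 4], for the same sampled linear model and with no additional hypotheses. Second, it uses two inequalities from that proof to clarify what the program can certify under total thruster outage.

Section II states the problem, and Section III introduces the change of variable. Section IV proves the theorem. Section V gives the consequences for stationkeeping, which the proof does not need, and Section VI concludes.

*Notation:* $\mathbb Z_{a:b}=\{a,\dots,b\}$, and $\|\cdot\|$ is the Euclidean norm. The operators $\mathrm{col}(\cdot)$ and $\mathrm{blkdiag}(\cdot)$ stack their arguments vertically and diagonally. The symbol $\ast$ marks a block determined by symmetry.

## II. Problem Statement

### A. Dynamics

Let $x_k\in\mathbb R^{n_x}$ be the deviation from the reference orbit, $u_k\in\mathbb R^{n_u}$ the commanded control, and $r_k\in\mathcal N=\mathbb Z_{1:N}$ the mode. The dynamics are

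$$
x_{k+1}=\Big(A_k(r_k)+\sum_{l=1}^{m_1}w_{k,l}A_{k,l}(r_k)\Big)x_k+\Big(B_k(r_k)+\sum_{l=1}^{m_2}w_{k,m_1+l}B_{k,l}(r_k)\Big)u_k, \tag{1}
$$

where all matrices are $T$-periodic in $k$. The state and control noises of the active mode form one list $w_{k,1},\dots,w_{k,m}$, with $m=m_1+m_2$. We set $w_{k,0}=1$. The noise bounds are $\delta_l=\delta_x$ for $1\le l\le m_1$ and $\delta_l=\delta_u$ for $l>m_1$.

### B. Mode and Noise Model

Let $\mathcal F_k=\sigma\{x_0,r_0,\dots,x_k,r_k\}$.

**Assumption 1.** For every $k\ge0$, almost surely,

$$
\mathbb P(r_{k+1}=j\mid\mathcal F_k)=p_{r_kj},\qquad
\mathbb E[w_{k,l}w_{k,l'}\mid\mathcal F_k,r_{k+1}]=\mathbf 1_{\{l=l'\}}\quad(l,l'\in\mathbb Z_{0:m}), \tag{2}
$$

and $w_{k,l}^2\le\delta_l$ for $l\in\mathbb Z_{1:m}$.

The model of [1] satisfies this assumption. There the noises are bounded, centered, uncorrelated, of unit variance, and independent of the past and of the Markov chain.

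### C. Linearized Stochastic Optimal Control Problem

Fix weights $Q(i)\succeq0$ and $R(i)\succ0$, control bounds $u_{\max}(i)\ge0$, and $T$-periodic matrices $H_k(i)$. The initial state lies almost surely in the convex hull $\mathcal D_0$ of finitely many points $x_{0,v}$.

**Problem 1** ([1, Problem 2]). Choose $T$-periodic gains in the feedback $u_k=K_k(r_k)x_k$ to minimize

$$
J=\mathbb E\sum_{k=0}^\infty c_k,\qquad c_k=x_k^\top Q(r_k)x_k+u_k^\top R(r_k)u_k,
$$

subject to mean square stability, $\mathbb E\|x_k\|^2\to0$, and to the almost sure path constraints

$$
\|u_k\|\le u_{\max}(r_k),\qquad \|H_k(r_k)x_k\|\le1\qquad\text{for all }k\ge0. \tag{3}
$$

As in [1], the program below enforces the constraints and minimizes an upper bound on $J$.

## III. Modeling Strategy

The design variables are $T$-periodic matrices $S_k(i)\succ0$ and $Y_k(i)$, and the gain is $K_k(i)=Y_k(i)S_k(i)^{-1}$. The system matrices enter the LMIs only through the blocks

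$$
G_{k,0}=A_kS_k+B_kY_k,\qquad G_{k,l}=A_{k,l}S_k\ \ (l\in\mathbb Z_{1:m_1}),\qquad G_{k,m_1+l}=B_{k,l}Y_k\ \ (l\in\mathbb Z_{1:m_2}),
$$

where every matrix is evaluated at the same mode $i$. We rewrite the closed loop in terms of these blocks. Define

$$
z_k=S_k(r_k)^{-1}x_k,\qquad V_k=z_k^\top S_k(r_k)z_k=x_k^\top S_k(r_k)^{-1}x_k .
$$

Then $x_k=S_k(r_k)z_k$ and $u_k=Y_k(r_k)z_k$, so (1) becomes

$$
S_{k+1}(r_{k+1})\,z_{k+1}=x_{k+1}=\sum_{l=0}^m w_{k,l}\,G_{k,l}(r_k)\,z_k. \tag{4}
$$

## IV. LMI-based Controller Synthesis for LTVPM

### A. The Synthesis Theorem

**Lemma 1.** *If $\begin{bmatrix}W&\ast\\ G&D\end{bmatrix}\succeq0$ and $Ga=Db$, then $b^\top Db\le a^\top Wa$.*

*Proof.* At $\mathrm{col}(a,-b)$ the quadratic form equals $a^\top Wa-2b^\top Ga+b^\top Db=a^\top Wa-b^\top Db$. ∎

To state the program, let $\ell_i=[\sqrt{p_{i1}}I\ \cdots\ \sqrt{p_{iN}}I]$ and $\mathbf S_{k}=\mathrm{blkdiag}(S_k(1),\dots,S_k(N))$, and put

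$$
\begin{aligned}
\Lambda_k(i)&=\mathrm{blkdiag}\Big(S_k(i)-\sum_{l=1}^m\delta_l\tau_l\, I,\ \tau_1I,\ \dots,\ \tau_mI\Big),\\
\Gamma_k(i)&=\mathrm{col}\big(\ell_i^\top G_{k,0}(i),\ \dots,\ \ell_i^\top G_{k,m}(i),\ Q(i)^{1/2}S_k(i),\ R(i)^{1/2}Y_k(i)\big),\\
\Delta_k&=\mathrm{blkdiag}\big(\underbrace{\mathbf S_{k+1},\dots,\mathbf S_{k+1}}_{m+1},\ \beta I,\ \beta I\big).
\end{aligned}
$$

The LMIs below are those of [1, Theorem 4]. We write $\tau_{m_1+l}$ for the multiplier called $\eta_l$ there, and we have swapped the two block rows and columns in (5d).

**Theorem 1** (Shrivastava and Oguri [1, Theorem 4]). *Let Assumption 1 hold, and let $x_0\in\mathcal D_0$ almost surely. Consider the semidefinite program that minimizes $\beta$ over $\beta$, $\tau_1,\dots,\tau_m$, and $T$-periodic $S_k(i)=S_k(i)^\top$ and $Y_k(i)$, subject to*

$$\begin{bmatrix}1&\ast\\ x_{0,v}&S_0(i)\end{bmatrix}\succeq0, \tag{5a}$$

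$$\begin{bmatrix}\Lambda_k(i)&\ast\\ [\,G_{k,0}(i)\ \cdots\ G_{k,m}(i)\,]&S_{k+1}(j)\end{bmatrix}\succeq0, \tag{5b}$$

$$\begin{bmatrix}S_k(i)&\ast\\ \Gamma_k(i)&\Delta_k\end{bmatrix}\succ0, \tag{5c}$$

$$\begin{bmatrix}S_k(i)&\ast\\ Y_k(i)&u_{\max}(i)^2I\end{bmatrix}\succeq0, \tag{5d}$$

$$I-H_k(i)S_k(i)H_k(i)^\top\succeq0, \tag{5e}$$

*for all $k\in\mathbb Z_{0:T-1}$, $i,j\in\mathcal N$, and $v$. At every feasible point, and in particular at any minimizer, the gains $K_k(i)=Y_k(i)S_k(i)^{-1}$ have the following properties.*

1. *The path constraints (3) hold with probability one.*
2. *There are $C>0$ and $\rho\in(0,1)$ such that $\mathbb E\|x_k\|^2\le C\rho^k\,\mathbb E\|x_0\|^2$ for all $k$. This also holds for any square-integrable $x_0$ not confined to $\mathcal D_0$.*
3. *The cost satisfies $J\le\beta\,\mathbb EV_0\le\beta$.*

*Proof.* The diagonal blocks of (5b) and (5c) give $\tau_l\ge0$, $S_k(i)\succ0$, and $\beta>0$. By periodicity, the LMIs hold for every $k\ge0$. We take $i=r_k$ throughout, and write $S,Y,H,G_l$ for $S_k(i),Y_k(i),H_k(i),G_{k,l}(i)$.

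*Invariance.* Inequality (5a) is affine in $x_{0,v}$, so it holds with $x_0$ in place of $x_{0,v}$. Lemma 1 with $a=1$ and $b=z_0$ gives $V_0\le1$.

In (5b) take $j=r_{k+1}$, $a=\mathrm{col}(w_{k,0}z_k,\dots,w_{k,m}z_k)$, and $b=z_{k+1}$. The hypothesis $Ga=Db$ of Lemma 1 is exactly the dynamics (4). Hence

$$
V_{k+1}\le V_k-\sum_{l=1}^m\tau_l\,(\delta_l-w_{k,l}^2)\,\|z_k\|^2\le V_k. \tag{6}
$$

Almost surely, therefore, $V_k\le1$ for all $k$.

*Control constraint.* Lemma 1 applied to (5d), with $a=z_k$ and $b=u_k/u_{\max}(i)^2$, gives $\|u_k\|^2\le u_{\max}(i)^2V_k$. If $u_{\max}(i)=0$, the zero diagonal block forces $Y=0$, and the bound still holds.

*State constraint.* By (5e),

$$
\begin{bmatrix}S&\ast\\ HS&I\end{bmatrix}
=\begin{bmatrix}I\\ H\end{bmatrix}S\begin{bmatrix}I\\ H\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&I-HSH^\top\end{bmatrix}\succeq0 .
$$

Lemma 1 with $a=z_k$ and $b=Hx_k$ gives $\|Hx_k\|^2\le V_k$. Since $V_k\le 1$, property 1 follows.

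*Stability and cost.* The inequalities (5c) are strict and finite in number. They therefore remain true with the leading block $S$ replaced by $\rho S$, for some common $\rho\in(0,1)$. Lemma 1 with $a=z_k$ and $b=\Delta_k^{-1}\Gamma_k(i)z_k$ gives

$$
\sum_{j\in\mathcal N}p_{ij}\sum_{l=0}^m(G_lz_k)^\top S_{k+1}(j)^{-1}(G_lz_k)+\frac{c_k}{\beta}\le\rho V_k .
$$

The double sum equals $\mathbb E[V_{k+1}\mid\mathcal F_k]$. To see this, substitute (4) into $V_{k+1}=x_{k+1}^\top S_{k+1}(r_{k+1})^{-1}x_{k+1}$. By (2), conditioning on $(\mathcal F_k,r_{k+1})$ removes the cross terms, and averaging over $r_{k+1}$ supplies the weights $p_{ij}$. All these variables are integrable, because the noise is bounded and $x_0$ is square-integrable. Thus

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]+c_k/\beta\le\rho V_k. \tag{7}
$$

Dropping $c_k\ge0$ gives $\mathbb EV_k\le\rho^k\,\mathbb EV_0$. This is property 2, with $C$ the ratio of the largest to the smallest eigenvalue among the finitely many $S_k(i)$. Its derivation did not use $x_0\in\mathcal D_0$. Finally, summing the expectation of (7) gives, for every $n$,

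$$
\sum_{k=0}^{n-1}\mathbb Ec_k\le\beta\sum_{k=0}^{n-1}(\mathbb EV_k-\mathbb EV_{k+1})\le\beta\,\mathbb EV_0\le\beta .
$$

Letting $n\to\infty$ proves property 3. ∎

### B. Comparison with the Original Proof

Identity (4), Lemma 1, and the argument above make up the whole proof. Table 1 lists what they replace.

**Table 1. Ingredients of the two proofs**

| Conclusion | Proof in [1] | Present proof |
|---|---|---|
| Stability | Adjoint operators (Proposition 1), moment propagation (Theorem 1), spectral criterion (Theorem 2, from [6]), sufficiency part of Theorem 3 | Iterate (7) |
| Cost | Performance lemma (Lemma 1), which appeals to stability, and its LMI form (Corollary 1) | Sum (7) |
| Invariance | Congruence, Kronecker lifting, S-procedure, and Schur complement (Lemma 2) | Substitute (4) into (5b) |
| Path constraints | Eigenvalue bound and ellipsoid containment | Lemma 1 |

Two choices produce the savings. Keeping the margin $\rho$ in (5c) makes stability a scalar recursion, so no operator or spectral theory is needed. Working with $z_k$ makes the dynamics coincide with the hypothesis of Lemma 1, so (5b) is used as it stands and its multipliers appear as visibly nonnegative terms in (6).

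The derivation of (6) is algebraic and works for every next mode $j$ and every noise value within the bounds. It therefore also recovers the invariant sets of [1, Lemma 2].

## V. Consequences for Stationkeeping

### A. Feasibility Under Total Outage

Remark 1 of [1] notes that (5b) can fail for the transition from the outage mode to itself, and the numerical examples there relax that inequality. Inequality (6) shows when some relaxation is unavoidable.

**Proposition 1.** *Let Assumption 1 hold. Suppose that a mode $f$ has $B_k(f)=0$ for all $k$, that $M=A_{T-1}(f)\cdots A_0(f)$ has spectral radius at least one, and that some state-noise matrix $A_{k,l}(i)$ is nonzero. Then (5a)–(5e) are infeasible.*

*Proof.* Suppose they are feasible. If $A_{k,l}(i)\ne0$, then $G_{k,l}(i)\ne0$, so the diagonal block $\tau_lI$ in (5b) cannot vanish. Assumption 1 gives $\delta_l\ge1$, and hence $\bar\tau=\sum_l\delta_l\tau_l>0$.

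Apply (6) to the deterministic trajectory with $r_k=f$, $w_{k,l}=0$ for $l\ge1$, and arbitrary $x_0$. It gives $V_{k+1}\le V_k-\bar\tau\|z_k\|^2$, so $\sum_k\|z_k\|^2<\infty$. Thus $M^nx_0=S_0(f)z_{nT}\to0$ for every $x_0$, which contradicts the assumption on $M$. ∎

The vector field of the circular restricted three-body problem is divergence-free, so the monodromy matrix of any periodic orbit has determinant one. With a total outage mode and nonzero state noise, Proposition 1 therefore applies to every such orbit, including linearly stable ones.

### B. Guarantees Without the Invariance LMI

The next result covers any relaxation of (5b), including the one used in [1].

**Corollary 1.** *Let Assumption 1 hold, let $x_0\in\mathcal D_0$ almost surely, and suppose that (5a) and (5c)–(5e) are satisfied. Then properties 2 and 3 of Theorem 1 hold, and (3) holds with probability at least $1-\mathbb EV_0$. This bound is at least $2/3$ if $x_0$ is independent of $r_0$ and uniform on a cuboid centered at the origin whose vertices are the $x_{0,v}$.*

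*Proof.* The proof of Theorem 1 used (5b) only to obtain (6). The bounds $V_0\le1$, $\|u_k\|^2\le u_{\max}(r_k)^2V_k$, $\|H_k(r_k)x_k\|^2\le V_k$, and (7) all remain valid, and so do properties 2 and 3.

Ville's inequality [10] states that a nonnegative supermartingale $(V_k)$ satisfies $\mathbb P(\sup_kV_k\ge1)\le\mathbb EV_0$. It applies here by (7), and (3) holds outside that event.

For the cuboid, $\mathbb E[x_0x_0^\top]$ is one third of the average of $x_{0,v}x_{0,v}^\top$ over the vertices. By (5a) and Lemma 1, $x_{0,v}^\top S_0(i)^{-1}x_{0,v}\le1$ for all $v$ and $i$. Independence of $x_0$ and $r_0$ then gives $\mathbb EV_0\le1/3$. ∎

The value $2/3$ is well below the Monte Carlo success rates reported in [1]. It is, however, a proved bound over the infinite horizon for the linear model (1).

## VI. Conclusion

For the sampled linear model with bounded, conditionally white noise, the synthesis theorem of [1] follows from evaluating each of its five LMIs at a vector formed from the trajectory. The pathwise inequality (6) keeps $V_k\le1$, which enforces the path constraints. The drift inequality (7) gives exponential mean square stability and the cost bound. The same two inequalities show when the program is infeasible under total outage and what remains guaranteed once the invariance LMI is removed.
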